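\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}

\title{Quadratic Lower Bounds for Exact Super-Resolution and\\ Phase Retrieval Beyond the Half Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Eldar and Goldsmith recover $r$ spikes lying in one half of a period from $2r^2-2r+2$ low-pass Fourier magnitudes, although the signal has only $3r$ real parameters. We show that the quadratic order is optimal in the worst case once the spikes may occupy any fixed longer arc. We consider signals whose position differences are distinct and whose pairwise products of amplitude moduli are distinct. On an arc of length $1/2+\epsilon$, with $r\geq40/\epsilon$, recovering all such signals requires more than $\epsilon r^2/5$ noiseless low-pass magnitudes, even for positive amplitudes, and $2r^2-2r+2$ still suffice. On the whole circle, with complex amplitudes and $r-1$ a prime power, the lower bound rises to $r^2-r$ and holds even when the positions are known. We do not settle the case of an arc of length exactly $1/2$.
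\end{abstract}

\section{Introduction}

Imaging systems in optics and crystallography often lose two kinds of information at once. The aperture removes the high frequencies of the object, and the detector removes the phases of the frequencies that remain. For an object made of $r$ point sources, either loss alone can be repaired with $O(r)$ noiseless measurements. Prony-type methods need $2r$ consecutive Fourier coefficients, and $4r-2$ generic (non-Fourier) magnitudes determine every $r$-sparse complex vector \cite{WangXu}.

When the two losses occur together, the standard guarantees become quadratic. Chen, Eldar and Goldsmith \cite{CEG} use $2r^2-2r+2$ low-pass magnitudes to find the autocorrelation by a matrix pencil, and then identify the spikes by sorting. They assume distinct amplitude moduli, distinct position differences, and positions in $[0,1/2)$. Ohlsson and Eldar \cite{OE} give the same count for discrete signals, building on the uniqueness conditions of Ranieri et al.\ \cite{Ranieri}. Beinert and Plonka \cite{BP} weaken the assumption on the amplitudes, and Beinert and Rezaei \cite{BR} treat several variables, again with on the order of $r^2$ samples.

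Both \cite{CEG} and \cite{BR} ask whether fewer samples would do. The question is natural, since these methods treat the $r^2-r+1$ spikes of the autocorrelation as unrelated unknowns, whereas they depend on only $3r$ real parameters. The usual source of lower bounds in Fourier sampling is the Dirac comb \cite{DS}. It is of no direct use here, because its position differences repeat. We know of no published lower bound beyond the linear order for exact recovery of signals with distinct differences and distinct moduli.

In this paper, we construct pairs of such signals that share quadratically many low-pass magnitudes. In the main construction (Theorem \ref{thm:arc}), one signal meets every assumption of \cite{CEG}. The other is obtained by mirroring at most $\epsilon r$ of its spikes from $(0,\epsilon)$ to $(-\epsilon,0)$. For $r\geq40/\epsilon$, their magnitudes agree exactly at all integer frequencies $|k|\leq\epsilon r^2/10$. Under a mild strengthening of the amplitude assumption, which our examples satisfy, the count of \cite{CEG} remains sufficient on the whole circle. The worst-case sample complexity is therefore $\Theta(r^2)$ on every fixed arc longer than one half. A second construction (Theorem \ref{thm:circle}) uses the whole circle and requires $r-1$ to be a prime power. It shows that the count $2r^2-2r+2$ is then optimal within a factor $2+o(1)$. Neither construction places both signals in a half period.

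\section{Problem Formulation: 1-D Model}

\subsection{Continuous-Time Model}

We keep the notation of \cite{CEG}, with $j=\sqrt{-1}$, but let the positions range over the circle $\mathbb{R}/\mathbb{Z}$. An $r$-spike signal and its Fourier coefficients are
\[
x(t)=\sum_{l=1}^r a_l\,\delta(t-t_l),\qquad \hat x[k]=\sum_{l=1}^r a_le^{-j2\pi kt_l},
\]
where the $t_l$ are distinct and the $a_l$ are nonzero complex numbers. Its intensities are
\begin{equation}
y[k]:=|\hat x[k]|^2=\sum_{i,l=1}^r a_ia_l^*e^{-j2\pi k(t_i-t_l)},\qquad k\in\mathbb{Z}.\label{eq:y}
\end{equation}
The data consist of the $m=2m_{\mathrm c}$ values with $-m_{\mathrm c}\leq k<m_{\mathrm c}$. We write $\tilde y$ for the intensities of a second signal $\tilde x$.

Two signals are \emph{equivalent} if they are related by a global phase, a shift, and possibly the conjugate reflection $x(t)\mapsto x(-t)^*$. Equivalent signals have the same intensities at every $k$, so recovery always means recovery up to equivalence.

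\subsection{Discrete-Time Model}

A signal of length $N$ corresponds to positions on the grid $\{0,1/N,\dots,(N-1)/N\}$. Its intensities are $N$-periodic and equal the squared moduli of its DFT. The signals of Theorem \ref{thm:circle} are of this kind. Those of Theorem \ref{thm:arc} use the freedom to place spikes off the grid.

\section{Methodology}

Let $r\geq3$. We call an $r$-spike signal \emph{admissible} if it obeys two conditions:
\begin{enumerate}
\item the products $|a_ia_l|$, $i<l$, are distinct;
\item the differences $t_i-t_l$, $i\neq l$, are distinct modulo 1.
\end{enumerate}
Condition 1 implies that the moduli $|a_l|$ are distinct, and it lets the sorting step of \cite{CEG} label the differences without ties. An admissible signal in $[0,1/2)$ thus meets all assumptions of \cite{CEG}. Lower bounds for admissible signals also hold for any larger class.

For $0<W\leq1$, let $m^\star(r,W)$ be the least even $m$ such that any two admissible $r$-spike signals, each lying in an arc of length $W$, are equivalent whenever they give the same data. The value $W=1$ stands for the whole circle.

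\begin{theorem}\label{thm:arc}
Let $0<\epsilon\leq1/2$ and $r\geq40/\epsilon$. There are admissible $r$-spike signals $x$ and $\tilde x$, with real amplitudes and positions in $(-\epsilon,1/2)$, such that
\[
y[k]=\tilde y[k]\quad\text{for all integers }|k|\leq\epsilon r^2/10,
\]
but $y[k]\neq\tilde y[k]$ for some other integer $k$. Either one of the following can be arranged in addition:
\begin{itemize}
\item[(a)] all positions of $x$ lie in $(0,1/2)$;
\item[(b)] all amplitudes of $x$ and $\tilde x$ are positive.
\end{itemize}
Moreover,
\begin{equation}
\epsilon r^2/5<m^\star(r,1/2+\epsilon)\leq2r^2-2r+2.\label{eq:main}
\end{equation}
\end{theorem}

The two signals differ by a partial mirror image, as in the twin-image ambiguity of holography. For real amplitudes $\alpha_l,\beta_l$ and angles $\omega_l,\omega'_l$, put
\[
u(t)=\sum_l\alpha_l\,\delta\Big(t-\frac{\omega_l}{2\pi}\Big),\qquad
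v(t)=\sum_l\beta_l\,\delta\Big(t-\frac{\omega'_l}{2\pi}\Big),
\]
and let
\begin{equation}
x(t)=u(t)+v(t),\qquad\tilde x(t)=u(t)+v(-t).\label{eq:pair}
\end{equation}
The Fourier coefficients of $x$ and $\tilde x$ have the same real part. Their imaginary parts are $-(U+V)$ and $-(U-V)$, where
\[
U[k]:=\sum_l\alpha_l\sin k\omega_l,\qquad V[k]:=\sum_l\beta_l\sin k\omega'_l.
\]
Hence
\begin{equation}
y[k]-\tilde y[k]=4\,U[k]\,V[k].\label{eq:UV}
\end{equation}
Over a long range of frequencies, we shall make $U$ vanish away from the multiples of an integer $p$, and make $V$ vanish near them. Step 1 selects angles for which such a pattern of zeros repeats itself. Step 2 selects amplitudes that start the pattern.

\subsection{Step 1: Placing the spikes via a short recurrence}

Fix an odd integer $p\geq3$, and let $\Omega:=(\pi/3,2\pi/3)\times(-1/4,1/4)$. For $(\gamma,\eta)\in\Omega$ and each integer $|l|\leq(p-1)/2$, define $\omega_l=\omega_l(\gamma,\eta)$ by
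\begin{equation}
p\,\omega_l=2\pi l+\arccos(\cos\gamma+\eta\cos\omega_l).\label{eq:roots}
\end{equation}
The argument of the arccosine has modulus less than $3/4$. The derivative of the right side with respect to $\omega_l$ therefore has modulus less than $1/\sqrt7$. So (\ref{eq:roots}) has a unique real solution, and this solution is real-analytic on $\Omega$. Since $2\pi l<p\,\omega_l<(2l+1)\pi$, we see that
\begin{equation}
\text{each interval }\Big(\frac{(i-1)\pi}{p},\frac{i\pi}{p}\Big),\ 1\leq i\leq p,\text{ contains exactly one }|\omega_l|.\label{eq:interlace}
\end{equation}
Which index $l$ belongs to which interval does not depend on $(\gamma,\eta)$.

At $\eta=0$ the angles form the comb $\omega_l=(2\pi l+\gamma)/p$. The first lemma will allow us to remove all of its repeated differences.

\begin{lem}\label{lem:generic}
Let $(\nu_l)$ be a nonzero integer vector with $\sum_l|\nu_l|\leq4$. Then $\sum_l\nu_l\,\omega_l(\gamma,\eta)$ is not constant on $\Omega$.
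\end{lem}

\begin{proof}
Differentiating (\ref{eq:roots}) at $\eta=0$ gives
\[
\frac{\partial\omega_l}{\partial\gamma}=\frac1p,\qquad
\frac{\partial\omega_l}{\partial\eta}=-\frac{\cos\big((2\pi l+\gamma)/p\big)}{p\sin\gamma}.
\]
Suppose that the sum is constant, and let $\zeta=e^{j2\pi/p}$. The first derivative gives $\sum_l\nu_l=0$. The second gives $\operatorname{Re}\big(e^{j\gamma/p}\sum_l\nu_l\zeta^l\big)=0$ for all $\gamma$ in an interval, so $\sum_l\nu_l\zeta^l=0$.

This relation has the form $\zeta^a=\zeta^b$ with $a\neq b$, or $\zeta^a+\zeta^b=\zeta^c+\zeta^d$ with $\{a,b\}\cap\{c,d\}=\emptyset$. The first is impossible, as the indices are distinct modulo $p$. In the second, the common value is nonzero because $p$ is odd. A nonzero sum of two unit complex numbers determines them up to order, so this is impossible too.
\end{proof}

The deformed comb still passes its zeros from one period to the next, with a small loss each time. Let $d(k)$ denote the distance from $k$ to the nearest multiple of $p$.

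\begin{lem}\label{lem:spread}
Let $h[k]=\sum_lc_l\sin k\omega_l(\gamma,\eta)$, let $n\geq0$ be an integer, and let $|k|\leq p+n(p-1)$. Suppose that $h[k']=0$ for all $1\leq k'\leq p$ with $|d(k')-d(k)|\leq n$. Then $h[k]=0$.
\end{lem}

\begin{proof}
By (\ref{eq:roots}), $\cos p\omega_l=\cos\gamma+\eta\cos\omega_l$. Multiplying by $2c_l\sin((k-p)\omega_l)$ and summing over $l$ yields
\begin{equation}
h[k]=-h[k-2p]+2\cos\gamma\;h[k-p]+\eta\,h[k-p+1]+\eta\,h[k-p-1].\label{eq:rec}
\end{equation}
We use induction on $n$. Since $h$ is odd and $d$ is even, the claim is immediate for $|k|\leq p$, and we may assume $k>p$ and $n\geq1$. The four indices on the right of (\ref{eq:rec}) then lie between $-p$ and $p+(n-1)(p-1)$. At each of them, $d$ differs from $d(k)$ by at most 1. All four terms therefore vanish by the claim for $n-1$.
\end{proof}

Obtaining quadratically many zeros from a characteristic polynomial with few terms is an idea from the theory of linear recurrences; see Bavencoffe and B\'ezivin \cite{BB}. Here we also need the characteristic roots to lie on the unit circle, and we need the zeros of two such sequences to cover an entire interval.

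\subsection{Step 2: Choosing the amplitudes via interpolation}

Let $r$ and $\epsilon$ be as in Theorem \ref{thm:arc}. Take the integer $q\in(\epsilon r-2,\epsilon r]$ for which $r-q$ is odd, and set
\[
p:=r-q,\qquad n:=\Big\lfloor\frac{q-5}{4}\Big\rfloor,\qquad L:=2n+1.
\]
Then $2L+3\leq q\leq r/2\leq p$. The part $u$ will have $p$ spikes, and the part $v$ will have $q$.

\medskip
\noindent\textbf{The fixed part.} The $p\times p$ matrix $\boldsymbol S(\gamma,\eta):=[\sin k\omega_l]$, with rows $1\leq k\leq p$, is invertible. Indeed, $\sin k\omega/\sin\omega$ is a polynomial of degree $k-1$ in $\cos\omega$. By (\ref{eq:interlace}), the numbers $\cos\omega_l$ are distinct and the numbers $\sin\omega_l$ are nonzero.

Because $p$ is odd, the $p$ functions $\gamma\mapsto\sin((2\pi l+\gamma)/p)$ have disjoint zero sets on $\mathbb{R}$. Their pairwise products are therefore different analytic functions, even up to sign. Hence we can fix $\gamma_0\in(\pi/3,2\pi/3)$ such that the numbers $\alpha_l^0:=\sin\omega_l^0$, where $\omega_l^0:=\omega_l(\gamma_0,0)$, obey Condition 1. The vector $\boldsymbol g:=\boldsymbol S(\gamma_0,0)\boldsymbol\alpha^0$ has entries
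\[
g_k=\frac12\sum_l\big(\cos((k-1)\omega^0_l)-\cos((k+1)\omega^0_l)\big).
\]
These vanish unless $k\equiv\pm1\pmod p$, since $l$ runs over all residues modulo $p$.

Now define $\boldsymbol\alpha:=\boldsymbol S(\gamma,\eta)^{-1}\boldsymbol g$. By continuity, there is an open neighborhood $\Omega_1\subset\Omega$ of $(\gamma_0,0)$ on which the $\alpha_l$ obey Condition 1 and $\alpha_l\omega_l>0$ for every $l$. By construction,
\begin{equation}
U[k]=0\quad\text{for }1\leq k\leq p\text{ with }d(k)\geq2.\label{eq:U0}
\end{equation}

\noindent\textbf{The mirrored part.} We use a second parameter pair, and write $\omega'_l:=\omega_l(\gamma',\eta')$. Let $\mathcal J$ consist of the $q$ indices with the smallest $|\omega'_l|$. By (\ref{eq:interlace}),
\begin{equation}
\frac{|\omega'_l|}{2\pi}<\frac{q}{2p}\leq\epsilon,\qquad l\in\mathcal J.\label{eq:small}
\end{equation}
We look for a real vector $\boldsymbol\beta=(\beta_l)_{l\in\mathcal J}$ such that
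\begin{equation}
V[k]=0\quad\text{for }1\leq k\leq p\text{ with }d(k)\leq L.\label{eq:V0}
\end{equation}
The relevant frequencies are $1,\dots,L$ and $p-L,\dots,p$. Thus (\ref{eq:V0}) reads $\boldsymbol M\boldsymbol\beta=\boldsymbol0$ for a $(2L+1)\times q$ matrix $\boldsymbol M$.

When $\eta'=0$, we have
\[
\sin((p-k)\omega'_l)=\sin\gamma'\cos k\omega'_l-\cos\gamma'\sin k\omega'_l.
\]
So $\boldsymbol M$ is then row-equivalent to the matrix with rows $1$, $\cos k\omega'_l$ and $\sin k\omega'_l$, for $1\leq k\leq L$. A nonzero trigonometric polynomial of degree at most $L$ has at most $2L$ zeros in $(-\pi,\pi)$. Hence any $2L+1$ columns of $\boldsymbol M$ are independent. By continuity, this property holds for $(\gamma',\eta')$ in a nonempty open set $\Omega_2\subset\Omega$.

\medskip
\noindent\textbf{Admissibility.} Consider a nontrivial integer combination of the $r$ angles $\omega_l$ (all $l$) and $\omega'_l$ ($l\in\mathcal J$), whose coefficients have moduli summing to at most 4. The two parameter pairs vary independently, so Lemma \ref{lem:generic} shows that the combination is a nonconstant analytic function on $\Omega\times\Omega$. It therefore takes values in $2\pi\mathbb{Z}$ only on a null set. There are finitely many such combinations, so we can fix a point of $\Omega_1\times\Omega_2$ at which
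\begin{equation}
\text{none of these combinations lies in }2\pi\mathbb{Z}.\label{eq:free}
\end{equation}
By (\ref{eq:free}), the $r$ positions are distinct and obey Condition 2, whatever signs are attached to the individual angles.

Since $q\geq2L+3$, any two coordinates of a vector in $\ker\boldsymbol M$ can be prescribed freely. The coordinates $\beta_l$ are therefore nonzero, pairwise non-proportional linear forms on $\ker\boldsymbol M$. Regard the pairwise products of the $r$ amplitudes as polynomials on this kernel. They are $\alpha_i\alpha_l$, $\alpha_i\beta_l$ and $\beta_i\beta_l$, of degrees 0, 1 and 2. No two of them agree up to sign. In degree 0 this holds by the choice of $\Omega_1$. In degree 1 it holds because the $|\alpha_i|$ are distinct and the $\beta_l$ are non-proportional. In degree 2 it follows from unique factorization. We can thus fix $\boldsymbol\beta\in\ker\boldsymbol M$ such that all $r$ amplitudes are nonzero and obey Condition 1.

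Changing the signs of an amplitude and of its angle together affects neither $U$, $V$ nor admissibility. Since $\alpha_l\omega_l>0$, we can in this way give $u$ positive amplitudes and positions in $(0,1/2)$. For (a), we also make every $\omega'_l$ positive. For (b), we instead make every $\beta_l$ positive. In both cases, (\ref{eq:small}) shows that the signals (\ref{eq:pair}) lie in $(-\epsilon,1/2)$.

\medskip
\noindent\textbf{Agreement of the data.} Let $|k|\leq p+n(p-1)$. If $d(k)\geq n+2$, then (\ref{eq:U0}) and Lemma \ref{lem:spread} give $U[k]=0$. If $d(k)\leq n+1$, then (\ref{eq:V0}) and Lemma \ref{lem:spread} give $V[k]=0$. In either case $y[k]=\tilde y[k]$, by (\ref{eq:UV}). As $\epsilon r\geq40$ and $r\geq80$, this range satisfies
\[
p+n(p-1)>(n+1)(p-1)\geq\frac{\epsilon r-6}{4}\Big(\frac r2-1\Big)\geq\frac{17\epsilon r}{80}\cdot\frac{39r}{80}>\frac{\epsilon r^2}{10}.
\]

Finally, $UV$ is a combination, with nonzero coefficients, of exponentials with angles $\pm\omega_i\pm\omega'_l$. These angles are distinct modulo $2\pi$ by (\ref{eq:free}), so $UV$ does not vanish on all of $\mathbb{Z}$. Hence $y\neq\tilde y$, and the two signals are not equivalent. This proves all of Theorem \ref{thm:arc} except the upper bound in (\ref{eq:main}).

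\subsection{The matching upper bound}

The second step of \cite{CEG} treats the positions as real numbers. On a longer arc their differences are known only modulo 1, so we check that the same sample count remains sufficient.

\begin{lem}\label{lem:upper}
Two admissible $r$-spike signals on the circle whose intensities agree at $2r^2-2r+1$ consecutive integers are equivalent.
\end{lem}

\begin{proof}
Write $\tilde x=\sum_lb_l\delta(t-s_l)$. Order the spikes of each signal by decreasing modulus, and shift so that $t_1=s_1=0$. Identities between positions are understood modulo 1. Condition 2 gives $2t_l\neq0$ for $l>1$.

By (\ref{eq:y}), $y-\tilde y$ is a sum of at most $2r^2-2r+1$ distinct exponentials, so all of its coefficients vanish by the Vandermonde determinant. The sets $\{(t_i-t_l,a_ia_l^*):i\neq l\}$ and $\{(s_i-s_l,b_ib_l^*):i\neq l\}$ therefore coincide. This matches each pair $\{i,l\}$ of $x$ with one pair $\{i',l'\}$ of $\tilde x$. Either of the relations
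\[
|a_ia_l|=|b_{i'}b_{l'}|,\qquad t_i-t_l=\pm(s_{i'}-s_{l'})
\]
characterizes the match. We call $|a_ia_l|$ the weight of the pair.

We first show that $|a_1|=|b_1|$. If not, we may assume $|a_1|=\lambda|b_1|$ with $\lambda>1$. Suppose that $s_{i'}=\sigma t_i$ and $s_{l'}=\sigma t_l$ for distinct $i,l>1$ and a common sign $\sigma$. Then the three pairs in $\{1,i,l\}$ are matched with the corresponding pairs in $\{1,i',l'\}$. This gives $|a_1|^2=|a_1a_i||a_1a_l|/|a_ia_l|=|b_1|^2$, which is false. Consequently, at most two pairs containing 1 are matched with pairs containing 1, and two such matches carry opposite signs.

The two heaviest pairs of either signal are $\{1,2\}$ and $\{1,3\}$, so they account for both of these matches. After a conjugate reflection of $\tilde x$ if necessary,
\[
s_2=t_2,\qquad s_3=-t_3,\qquad|b_2|=\lambda|a_2|,\qquad|b_3|=\lambda|a_3|.
\]
The third heaviest pair of either signal is $\{1,4\}$ or $\{2,3\}$. For $x$ it cannot be $\{2,3\}$, because $\tilde x$ has three weights exceeding $|a_2a_3|$. So $r\geq4$, and the third pair is $\{1,4\}$ for $x$, hence $\{2,3\}$ for $\tilde x$. The fourth pair of $\tilde x$ is then $\{1,4\}$. The fourth pair of $x$ cannot be $\{1,5\}$, so it is $\{2,3\}$. We obtain
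\[
|a_1a_4|=|b_2b_3|,\quad t_4=\pm(t_2+t_3),\qquad|b_1b_4|=|a_2a_3|,\quad s_4=\pm(s_2+s_3).
\]
Condition 2 excludes both plus signs. The two weight identities give $|a_4|=\lambda|b_4|$, so each of $\{2,4\}$ and $\{3,4\}$ is matched with itself. This means that
\[
2t_2+t_3=\pm(2t_2-t_3),\qquad t_2+2t_3=\pm(t_2-2t_3).
\]
As $2t_2\neq0$ and $2t_3\neq0$, it follows that $4t_2=4t_3=0$ and $\{t_2,t_3\}=\{1/4,-1/4\}$. Then $t_2-t_1=t_1-t_3$, contradicting Condition 2.

Thus $|a_1|=|b_1|$. The sorting argument of \cite{CEG} now gives $|a_l|=|b_l|$ for all $l$: once the weights among the first $l-1$ spikes are removed, the largest remaining weight is $|a_1a_l|$. So every pair is matched with itself, and $s_l=\pm t_l$. Opposite signs at indices $i,l>1$ would give $t_i+t_l=\pm(t_i-t_l)$, that is, $2t_i=0$ or $2t_l=0$. Up to a conjugate reflection we therefore have $s_l=t_l$ for all $l$. Then $b_lb_1^*=a_la_1^*$ for all $l$, and the amplitudes differ by a global phase.
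\end{proof}

This completes the proof of Theorem \ref{thm:arc}.

\subsection{Discussion}

\textbf{Comparison with} \cite{CEG}. The signal $x$ of Theorem \ref{thm:arc}(a) is a valid input for the algorithm of \cite{CEG}. From $\epsilon r^2/5$ or fewer low-pass samples, however, no procedure can distinguish it from $\tilde x$, whatever its running time. So the rank-one structure of the coefficients $a_ia_l^*$ cannot by itself reduce the order of the sample count, and by (b) neither can positivity. A subquadratic guarantee for all signals of \cite{CEG} would have to fail under every fixed enlargement of $[0,1/2)$. These are worst-case statements. They say nothing about typical signals, and Theorem \ref{thm:arc} does not control the separation or the dynamic range of its examples.

\medskip
\noindent\textbf{The role of one half.} Pairs of the form (\ref{eq:pair}) cannot give a quadratic bound on shorter intervals. A nonzero sum of $T$ exponentials $e^{j2\pi tk}$ with $|t|\leq A$, viewed as a function of real $k$, has at most $2A\ell+T-1$ zeros in an interval of length $\ell$ \cite[Part III, Problem 206.2]{PS}. Let $A$ and $B$ be the largest moduli of the positions of $u$ and $v$. If each signal in (\ref{eq:pair}) fits in a real interval of length $W<1/2$, then $A+B\leq W$. If also $y\neq\tilde y$, we can apply the zero bound to both factors in (\ref{eq:UV}). Agreement at $m$ consecutive integers then forces $m\leq2Wm+2r$, or $m\leq2r/(1-2W)$. For this type of ambiguity, the order therefore passes from at most linear to quadratic as $W$ crosses $1/2$.

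\section{Extensions}

\subsection{Spikes on the Whole Circle}

With no restriction on the support, a different construction comes close to the constant in the upper bound. Singer's theorem \cite{Singer} states that if $r-1$ is a prime power and $N=r^2-r+1$, then there are residues $n_1,\dots,n_r$ modulo $N$ whose differences $n_i-n_l$, $i\neq l$, take every nonzero value exactly once. Such sets are well known to have a flat spectrum (see, e.g., \cite{XZG}). Equal amplitudes on these positions would violate Condition 1, so we mix two modulations of them.

\begin{theorem}\label{thm:circle}
Let $r-1$ be a prime power, let $N=r^2-r+1$, and let $k_0\in\mathbb{Z}$. There are two admissible $r$-spike signals of length $N$, with the same positions and with complex amplitudes of the same moduli, all in $[1/2,3/2]$, such that
\[
y[k]\neq\tilde y[k]\quad\Longleftrightarrow\quad k\equiv k_0\ \text{ or }\ k\equiv k_0+1\pmod N.
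\]
In particular, $r^2-r\leq m^\star(r,1)\leq2r^2-2r+2$.
\end{theorem}

\begin{proof}
The positions $t_l=n_l/N$ obey Condition 2. Put $z_l=e^{j2\pi t_l}$ and $\rho=e^{j}/2$, and take the amplitudes of $x$ and $\tilde x$ to be
\begin{equation}
a_l=z_l^{k_0}(1+\rho z_l),\qquad b_l=z_l^{k_0}(\rho^*+z_l).\label{eq:singer}
\end{equation}
Then $|a_l|=|b_l|\in[1/2,3/2]$. Also $|a_l|^2=P_l(e^{j})$, where
\[
P_l(w):=\Big(1+\frac{z_lw}{2}\Big)\Big(1+\frac{z_l^*}{2w}\Big).
\]
These Laurent polynomials have algebraic coefficients and disjoint zero sets, so the products $P_iP_l$, $i<l$, are distinct. Since $e^{j}$ is transcendental by Lindemann's theorem, Condition 1 follows.

Let $F[k]:=\sum_lz_l^{-k}$. Singer's property gives $|F[k]|^2=r+\sum_{i=1}^{N-1}e^{-j2\pi ki/N}$. This equals $r-1+N$ when $N$ divides $k$, and $r-1$ otherwise. With $F_0=F[k-k_0]$ and $F_1=F[k-k_0-1]$, we have
\begin{equation}
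y[k]-\tilde y[k]=|F_0+\rho F_1|^2-|\rho^*F_0+F_1|^2=\tfrac34\big(|F_0|^2-|F_1|^2\big),\label{eq:two}
\end{equation}
because the cross terms cancel. This proves the first claim.

Any block of at most $N-2$ consecutive integers misses two adjacent residues, so $m^\star(r,1)\geq N-1$. The upper bound follows from Lemma \ref{lem:upper}.
\end{proof}

In this example the differences are equally spaced, which is their largest possible separation, and the dynamic range is at most 3. The example also applies when the positions are known in advance. In that case $r^2-r+1$ consecutive samples always determine the coefficients of (\ref{eq:y}) through a Vandermonde system, so the lower bound is tight to within one sample.

\subsection{Multi-dimensional Spikes}

Let $r\geq40/\epsilon$, and place the signals of Theorem \ref{thm:arc} along the first axis of $(-\epsilon,1/2)^K$. Their intensities at $\boldsymbol k\in\mathbb{Z}^K$ depend only on $k_1$. A low-pass cube $-m_{\mathrm c}\leq k_1,\dots,k_K<m_{\mathrm c}$ can distinguish them only if it contains more than $(\epsilon r^2/5)^K$ samples.

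Conversely, if two $r$-spike signals have equal intensities on a cube of side $2r^2-2r+2$, then they have equal intensities everywhere. This follows by applying the Vandermonde argument in each coordinate in turn. For fixed $K$ and $\epsilon$, determining the autocorrelation from a low-pass cube thus takes $\Theta(r^{2K})$ samples in the worst case.

\subsection{Random Fourier Sampling}

On the whole circle, a random choice of integer frequencies does not avoid the quadratic cost. Let $r$ and $N$ be as in Theorem \ref{thm:circle}. Suppose that a set of at most $m$ integers is drawn from an arbitrary distribution, independently of the signal. Each integer is congruent to $k_0$ or $k_0+1$ for exactly two residues $k_0$. By averaging, there is a $k_0$ for which the set meets these two classes with probability at most $2m/N$.

Outside that event, the two inequivalent signals (\ref{eq:singer}) give the same data. Any recovery method therefore fails on one of them with probability at least $1/2-m/N$. Success with probability $3/4$ on each admissible signal requires $m\geq(r^2-r+1)/4$. This argument does not cover adaptive sampling.

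\section{Numerical Example}

The following values come directly from the formulas above. For Theorem \ref{thm:circle}, take $r=5$, $N=21$, $k_0=10$ and
\[
\boldsymbol t=\tfrac1{21}\,[0,1,4,14,16].
\]
The twenty differences are the twenty nonzero multiples of $1/21$ modulo 1. By (\ref{eq:two}), the signals (\ref{eq:singer}) have equal intensities at the 19 frequencies $|k|\leq9$, while $y[10]-\tilde y[10]=63/4$.

For Theorem \ref{thm:arc}, take $r=1000$ and $\epsilon=0.1$. Then $q=99$, $p=901$ and $n=23$. The 99 mirrored spikes lie within $0.055$ of the origin, and the intensities agree for $|k|\leq21601$. The two signals thus share $43203$ consecutive samples, although each is described by only $2000$ real numbers.

\section{Conclusion and Future Work}

For signals with distinct position differences and distinct products of amplitude moduli, exact recovery from low-pass magnitudes takes $\Theta(r^2)$ samples in the worst case on every fixed arc longer than half a period. On the whole circle, when $r-1$ is a prime power, the required number lies between $r^2-r$ and $2r^2-2r+2$.

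The main case left open is $W=1/2$, in which both signals must respect the support restriction of \cite{CEG}. Our bounds do not decide whether $m^\star(r,1/2)$ is quadratic. We also do not know whether the factor $\epsilon$ in (\ref{eq:main}) is necessary, or whether the leading constant 2 can be lowered on the whole circle when the positions are unknown.

\end{document}
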